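# A Short Proof for User-Level Private Mean Estimation with Two Bits per User

Claude

*Autonomous unpublished manuscript*

***Abstract*—Girgis, Data, and Diggavi showed that, under user-level local differential privacy, the error of mean estimation is governed by the concentration radius $\tau$ of the users' local means. We give a short, self-contained proof of this result with a simpler mechanism, in which each user sends two randomized bits. The first bits locate a ball of radius $8\tau$ that contains all the local means, and the second bits estimate the average offset from its center. The analysis uses two Gaussian integrals and Markov's inequality. It needs no random rotation, Kashin representation, frequency estimation, or reduction to the scalar case. The mechanism keeps the two rounds and the success probability of the original, satisfies pure privacy, and removes both logarithmic factors from the error.**

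## I. Introduction

In *user-level local* differential privacy (LDP), a variant of differential privacy [2], each of $n$ users must hide her entire dataset from the server. Her $m$ samples give her an accurate local mean, so the local means form a small cluster in a large domain. If the server knew where the cluster was, the noise could be scaled to its radius $\tau$. The difficulty is to find the cluster privately, to Euclidean accuracy $\mathcal O(\tau)$ in dimension $d$.

Girgis, Data, and Diggavi [1] first solve the scalar problem with a private histogram. Applying this solution to each coordinate would lose a factor $\sqrt d$ in the radius, so they precede it with a random rotation. Their proof combines a concentration lemma for the rotation, an analysis of Hadamard response, the privacy theorem for the Gaussian mechanism, and a variance bound for coordinate sampling.

**Our contributions:** We prove the guarantee of their main theorem [1, Theorem 2] without these components. Each user reports one noisy bit about a random cosine of one coordinate of her mean. The server picks the grid point that correlates best with these bits. The mean squared difference of the cosine at two nearby points is comparable to their *squared Euclidean distance*, suitably scaled. Hence a single Chernoff bound gives Euclidean localization directly, in every dimension. A second bit per user then gives an unbiased estimate (Theorem 1). The scalar and vector bounds of [1] follow by comparing constants (Theorem 2). The printed vector theorem needs two corrections, which we explain in Remarks 1 and 2.

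**Related work:** The plan of locating the data and then clipping, and the use of a rotation, come to [1] from the central-model work of Levy *et al.* [3]. We keep the plan. Later user-level LDP mean estimators appear in [4]–[7]. Ma *et al.* [7] retain the histogram and the rotation. Zhao *et al.* [6] combine scalar histograms with Kashin's representation, and state a pure-privacy rate of the same order as ours for bounded i.i.d. samples, with fewer users. Kent *et al.* [5] obtain minimax rates and, when all users hold the same point, locate it by a vote over a covering.

Our building blocks are known. The one-bit channel is randomized response [8]. The second round is the hemisphere mechanism of Duchi, Jordan, and Wainwright [9], written with a public Gaussian direction. The cosines are the random Fourier features of Rahimi and Recht [10], which have been used for binary codes [11] and private density estimation [12], [13]. Correlating private bits with random codewords is familiar from frequency estimation [14], and Nissim and Stemmer [15] locate clusters under LDP by locality-sensitive hashing. Controlling the variance of a score difference by its mean is a standard device in least-squares analysis. What we add is Lemma 1, which combines these ideas to replace both the histogram and the rotation.

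**Paper organization:** Section II states the result to be proved. Section III gives the mechanism and its guarantees, and Section IV proves them. Appendix A computes the concentration radius for i.i.d. samples.

## II. Preliminaries and Problem Formulation

User $i\in[n]$ holds $\mathcal D_i=(x^{(i)}_1,\dots,x^{(i)}_m)$, with samples in $[-B,B]^d$ and local mean $y_i=\frac1m\sum_j x^{(i)}_j$. The server wants to estimate $\overline x=\frac1n\sum_i y_i$. We write $\|v\|$ for the Euclidean norm of $v$ and $v(l)$ for its $l$-th coordinate.

**Definition 1** (User-level LDP)**.** Consider a protocol in which each user computes her messages from her own data, public randomness, and earlier messages. It is user-level $(\epsilon_0,\delta)$-LDP if its full transcript $Z$ satisfies
$$\Pr_{\mathcal D}[Z\in S]\le e^{\epsilon_0}\Pr_{\mathcal D'}[Z\in S]+\delta$$
for every measurable $S$ and all $\mathcal D,\mathcal D'$ that differ only in one user's dataset. We omit $\delta$ when it is zero.

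**Definition 2** (Concentration [1], [3])**.** The local means are $(\tau,\gamma)$-concentrated if some $y_0\in[-B,B]^d$ satisfies $\Pr[\max_i\|y_i-y_0\|\le\tau]\ge1-\gamma$.

The guarantee of [1, Theorem 2], which concerns the range $\epsilon_0<1$, is as follows. There is a two-round, user-level $(\epsilon_0,\delta)$-LDP mechanism whose output, on $(\tau,\gamma)$-concentrated local means, satisfies
$$\mathbb E\|\hat x-\overline x\|^2=\mathcal O\!\left(\frac{\tau^2d\log(dn/\gamma)\log(1/\delta)}{n\epsilon_0^2}\right)\tag{1}$$
with probability at least $1-\min\{1,2\gamma+\zeta\}$, where
$$\zeta=\frac{2d^2B\sqrt{\log(dn/\gamma)}}{\tau}\,\eta,\qquad \eta=\exp\!\left(-\frac n{200}\tanh^2\frac{\epsilon_0}{4d}\right).\tag{2}$$
For $d=1$, [1, Theorem 1] omits the factor $\log(dn/\gamma)$ and has failure probability $\min\{1,\gamma+2B\eta/\tau\}$.

As in the proofs in [1], the probability refers to the data and the first round, and the expectation is over the second round. The factor $\log(1/\delta)$ stands for $\log(1.25/\delta)$, so it is bounded away from zero.

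**Remark 1** (The mechanism)**.** We prove (1) for a new mechanism. Some change is necessary, because [1, Algorithm 5] rescales a sampled coordinate without centering it. If all samples equal $y$ and range estimation succeeds, its error is at least $(d-1)\|y\|^2/n$, however small $\tau$ is. That algorithm can be repaired by subtracting the midpoints of the estimated ranges before sampling.

**Remark 2** (The radius)**.** For i.i.d. sub-Gaussian samples with proxy $\sigma^2$, [1] asserts concentration with radius $\tau_0=\sigma\sqrt{\log(2n/\gamma)/m}$. Under the directional definition of sub-Gaussianity used there, the radius must in fact grow like $\sqrt d$. Appendix A shows this, and proves that $2\sigma\sqrt{\log(2^dn/\gamma)/m}$ is always a valid radius. It also proves that $2\tau_0$ is valid when $d=1$, and in every dimension when the samples have norm at most $\sigma$, as in the learning application of [1]. In these two cases our result gives the error and probability bounds of [1] with $\tau_0$ as printed, since doubling $\tau$ costs a constant in (1) and decreases the failure bounds.

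## III. Private Mean Estimation

Put $\rho=\tanh(\epsilon_0/4)$, so that $\frac{1+\rho}{1-\rho}=e^{\epsilon_0/2}$. For $t\in[-1,1]$, let $\mathsf{Bit}(t)$ be a random sign with
$$\Pr[\mathsf{Bit}(t)=b]=\frac{1+\rho bt}{2},\qquad b\in\{-1,1\}.\tag{3}$$
Its mean is $\rho t$.

Put $k=\lceil B\sqrt d/\tau\rceil$, cut $[-B,B]^d$ into $k^d$ equal cubes, and let $\mathcal T$ be the set of their centers. Every point of $[-B,B]^d$ is within $B\sqrt d/k\le\tau$ of $\mathcal T$.

---

**Algorithm 1** $\mathsf{Mean}_{\text{2bit}}(\mathcal D,\tau,\epsilon_0)$

*Round 1*

1. For each $i$, draw public $J_i\sim\mathsf{Unif}[d]$, $g_i\sim\mathcal N(0,1)$, and $u_i\sim\mathsf{Unif}[0,2\pi]$. Define
$$\phi_i(v)=\cos\!\left(\frac{g_i\,v(J_i)}{4\tau}+u_i\right).$$
2. User $i$ sends $b_i=\mathsf{Bit}(\phi_i(y_i))$.
3. The server announces $\hat c=\arg\max_{c\in\mathcal T}\sum_i b_i\phi_i(c)$, breaking ties by a fixed rule.

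*Round 2*

4. For each $i$, draw a public $h_i\sim\mathcal N(0,I_d)$.
5. User $i$ sets $v_i=y_i-\hat c$ and sends $b_i'=\mathsf{Bit}\big(\min\{1,\frac{\|v_i\|}{8\tau}\}\operatorname{sign}\langle h_i,v_i\rangle\big)$.
6. **Return** $\hat x=\hat c+\frac1n\sum_i z_i$, where $z_i=\frac{8\tau}{\rho}\sqrt{\pi/2}\;b_i'h_i$.

---

All draws use independent randomness. Shared randomness only saves communication: user $i$ may instead draw $J_i,g_i,u_i,h_i$ herself and send them with her bits.

**Theorem 1.** *For every $\epsilon_0>0$, $\mathsf{Mean}_{\text{2bit}}$ is user-level $\epsilon_0$-LDP. If the local means are $(\tau,\gamma)$-concentrated, then with probability at least $1-\gamma-\zeta_*$ over the data and Round 1, the expectations over Round 2 satisfy*
$$\mathbb E[\hat x]=\overline x,\qquad \mathbb E\|\hat x-\overline x\|^2\le\frac{32\pi\,\tau^2d}{n\rho^2},\tag{4}$$
*where $\zeta_*=(k^d-1)\exp\left(-\frac{n\rho^2}{128d}\right)$.*

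**Theorem 2.** *Let $\epsilon_0\le1$. Then the error in (4) is at most $800\pi\,\tau^2d/(n\epsilon_0^2)$, and the failure probability is at most $\min\{1,2\gamma+\zeta\}$. For $d=1$, the failure probability is also at most $\gamma+B\eta/\tau$. Thus $\mathsf{Mean}_{\text{2bit}}$ meets the scalar and vector guarantees of Section II, for every $\delta$.*

Both theorems are proved in Section IV.

**Remark 3** (Computation)**.** The server does not enumerate $\mathcal T$. Each $\phi_i$ depends on one coordinate and $\mathcal T$ is a product set, so Step 3 splits into $d$ searches over $k$ values each. The server's total work is $\mathcal O((n+d)k+nd)$.

## IV. Proofs of Theorem 1 and Theorem 2

*Proof of Theorem 1.*

• *Privacy:* Fix the public randomness, which is independent of the data. A string of $2n$ bits determines $\hat c$, and its probability is a product of $2n$ factors of the form (3). Replacing $\mathcal D_i$ changes only two factors, each by a ratio of at most $\frac{1+\rho}{1-\rho}=e^{\epsilon_0/2}$. Hence the protocol is user-level $\epsilon_0$-LDP.

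• *Locating the local means:* Outside an event of probability at most $\gamma$, the data satisfy the hypothesis of the following lemma.

**Lemma 1.** *Fix $y_1,\dots,y_n$ within distance $\tau$ of a point $y_0\in[-B,B]^d$. With probability at least $1-\zeta_*$, we have $\|y_i-\hat c\|\le8\tau$ for all $i$.*

*Proof.* For $v,w\in\mathbb R^d$, put $t_l=(v(l)-w(l))^2/(32\tau^2)$. Averaging over $u_i$ and then using $\mathbb E\cos(sg_i)=e^{-s^2/2}$, we get
$$2\,\mathbb E[\phi_i(v)\phi_i(w)]=\mathbb E\cos\frac{g_i\,(v(J_i)-w(J_i))}{4\tau}=\frac1d\sum_{l=1}^d e^{-t_l}.$$
In particular $\mathbb E[\phi_i(v)^2]=\frac12$, and so
$$\Delta(v,w):=\mathbb E\big[(\phi_i(v)-\phi_i(w))^2\big]=1-2\,\mathbb E[\phi_i(v)\phi_i(w)]=\frac1d\sum_{l=1}^d(1-e^{-t_l}).\tag{5}$$
On $[0,\infty)$, the function $1-e^{-t}$ is subadditive and at most $t$. Therefore
$$1-e^{-\|v-w\|^2/(32\tau^2)}\;\le\; d\,\Delta(v,w)\;\le\;\frac{\|v-w\|^2}{32\tau^2}.\tag{6}$$

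Let $c^*\in\mathcal T$ be nearest to $y_0$. It is within $2\tau$ of every $y_i$. Call $c\in\mathcal T$ *bad* if it is farther than $8\tau$ from some $y_i$, in which case it is farther than $6\tau$ from every $y_i$. Fix a bad $c$. By (6),
$$p_i:=\Delta(y_i,c)\ge\frac{1-e^{-9/8}}{d}\ge\frac5{8d},\qquad q_i:=\Delta(y_i,c^*)\le\frac1{8d}.$$

The server can choose $c$ only if $\sum_iX_i\ge0$, where $X_i=b_i(\phi_i(c)-\phi_i(c^*))$. These variables are independent and lie in $[-2,2]$. Since $\mathbb E[b_i\mid\phi_i]=\rho\,\phi_i(y_i)$, equation (5) and the inequality $(a+a')^2\le2a^2+2a'^2$ give
$$\mathbb E[X_i]=\frac\rho2(q_i-p_i),\qquad \mathbb E[X_i^2]=\Delta(c,c^*)\le2(p_i+q_i).$$
Using $e^s\le1+s+s^2$ for $|s|\le1$, we obtain
$$\mathbb E\,e^{\rho X_i/8}\le1+\frac{\rho^2}{16}(q_i-p_i)+\frac{\rho^2}{32}(p_i+q_i)=1-\frac{\rho^2}{32}(p_i-3q_i)\le e^{-\rho^2/(128d)}.$$
Markov's inequality now gives $\Pr[\sum_iX_i\ge0]\le e^{-n\rho^2/(128d)}$. Since $c^*$ is not bad, there are at most $k^d-1$ bad points, and a union bound proves the lemma. □

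• *Bounding the error:* Fix the data and an outcome of Round 1 with $\|v_i\|\le8\tau$ for all $i$. For $v\ne0$, the component of $h_i$ orthogonal to $v$ is centered and independent of $\langle h_i,v\rangle$. A standard normal variable has mean absolute value $\sqrt{2/\pi}$. Hence
$$\|v\|\;\mathbb E\big[h_i\operatorname{sign}\langle h_i,v\rangle\big]=\sqrt{2/\pi}\;v,$$
which also holds for $v=0$. It follows that $\mathbb E[z_i]=v_i$, and so $\mathbb E[\hat x]=\overline x$. The $z_i$ are independent and $\mathbb E\|h_i\|^2=d$, so
$$\mathbb E\|\hat x-\overline x\|^2\le\frac1{n^2}\sum_{i=1}^n\mathbb E\|z_i\|^2=\frac{32\pi\,\tau^2d}{n\rho^2}.\qquad\blacksquare$$

*Proof of Theorem 2.* By concavity, $\rho\ge\epsilon_0\tanh\frac14\ge\epsilon_0/5$, which gives the error bound. It also gives
$$\frac{\rho^2}{128d}\ge\frac d{200}\Big(\frac{\epsilon_0}{4d}\Big)^2\ge\frac d{200}\tanh^2\frac{\epsilon_0}{4d},$$
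so $\zeta_*\le(k^d-1)\eta^d$. For $d=1$ this is at most $B\eta/\tau$, which is the scalar claim.

For the vector claim, we may assume $\gamma<\frac12$ and $\zeta<1$, since otherwise it is vacuous. Then $\sqrt{\log(dn/\gamma)}>\frac12$, so our error bound implies (1), and $\zeta\ge d^2B\eta/\tau$. This settles $d=1$. If $k=1$, then $\zeta_*=0$. In the remaining case $d,k\ge2$, we have $k\le2B\sqrt d/\tau\le d^2B/\tau$, and so $\zeta_*\le(k\eta)^d\le\zeta^d\le\zeta$. ■

## Appendix A
## Omitted Details from Section II: The Concentration Radius

The following standard estimates justify Remark 2. They are not used in Section IV. A random vector $x$ with mean $\mu$ is sub-Gaussian with proxy $\sigma^2$ if $\mathbb E\,e^{\langle w,x-\mu\rangle}\le e^{\sigma^2\|w\|^2/2}$ for all $w\in\mathbb R^d$.

**Lemma 2.** *Let the samples be i.i.d. with mean $\mu$. The local means are $(\tau,\gamma)$-concentrated around $y_0=\mu$ in each of the following cases:*

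*(a) the samples are sub-Gaussian with proxy $\sigma^2$, and $\tau=2\sigma\sqrt{\log(2^dn/\gamma)/m}$;*

*(b) the samples have norm at most $\sigma$, and $\tau=2\sigma\sqrt{\log(2n/\gamma)/m}$.*

*Proof.* Put $\xi=\sqrt m\,(y_i-\mu)/\sigma$. By a union bound over users, it suffices to show that $\Pr[\|\xi\|^2>m\tau^2/\sigma^2]\le\gamma/n$.

(a) The vector $\xi$ is centered and sub-Gaussian with proxy $1$. For an independent $h\sim\mathcal N(0,I_d)$,
$$\mathbb E\,e^{\|\xi\|^2/4}=\mathbb E\,e^{\langle h,\xi\rangle/\sqrt2}\le\mathbb E\,e^{\|h\|^2/4}=2^{d/2}.$$
Markov's inequality gives the claim.

(b) McDiarmid's inequality [16] states that if a function of $m$ independent variables changes by at most $a$ when one variable changes, then it exceeds its mean by more than $t\ge0$ with probability at most $e^{-2t^2/(ma^2)}$. It applies to $\|\xi\|$ with $a=2/\sqrt m$, and $\mathbb E\|\xi\|\le(\mathbb E\|\xi\|^2)^{1/2}\le1$. So, with probability at least $1-\gamma/n$,
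$$\|\xi\|^2\le\big(1+\sqrt{2\log(n/\gamma)}\big)^2\le2+4\log(n/\gamma)\le4\log(2n/\gamma).\qquad\blacksquare$$

The dependence on $d$ in (a) cannot be removed. Take $m=1$, $n\ge2$, and samples uniform on $\{-\sigma,\sigma\}^d$, which are sub-Gaussian with proxy $\sigma^2$. With probability at least $\frac12$, the vectors $y_1$ and $y_2$ differ in at least $d/2$ coordinates, and then $\|y_1-y_2\|\ge\sigma\sqrt{2d}$. Hence $(\tau,\gamma)$-concentration with $\gamma<\frac12$ requires $\tau\ge\sigma\sqrt{d/2}$.
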